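# The Data Movement Complexity of Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a model requires gradients. Counted in operations, a gradient costs only a constant factor more than the function itself. This paper determines the corresponding factor in data movement complexity (DMC), where an access costs the square root of its reuse distance.

There are three results. First, every straight-line program of smooth operations with DMC $D$ has a gradient program with DMC $O(D\log D/\log\log D)$. Second, this factor is necessary when the activation function is a black box. For a one-channel convolutional network with $n$ layers, an image of side $\Theta(n)$ and a fixed kernel size, the optimal DMC is $\Theta(n^3\log n)$ for inference and $\Theta(n^3\log^2 n/\log\log n)$ for the gradient. The lower bounds cover all exact deterministic programs that use smooth real operations, branches and activation queries, and that are correct for every smooth activation. They place no limit on time or memory. Third, no such gradient program has an asymptotically optimal miss count at all cache sizes.

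## 1 Introduction

Deep learning is affordable because of the *cheap gradient principle*: all partial derivatives of a function can be computed with a constant times the operations needed for its value [4]. The principle says nothing about moving data. Backpropagation needs intermediate values in the opposite order from the one in which they were produced. It can store them, which pushes them far from the processor, or recompute them, which repeats the memory accesses that produced them.

*Data movement complexity* puts both choices on one scale [8, 20]. It charges every access by its distance in an abstract memory hierarchy and returns a single number. Ding et al. [7] applied DMC to transformers, convolution and FFT, with the aim of predicting the cost of running and training models, and proposed it as an objective for algorithm search. Their formulas describe particular implementations of forward computations. They leave open how much more a gradient must cost, and what the best result of such a search could be.

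We answer both questions up to constant factors, the first in the worst case and the second for deep convolutional networks. The contributions are:

- A transformation that differentiates any straight-line program of smooth operations and multiplies its DMC $D$ by $O(\log D/\log\log D)$ (Theorem 1).
- The optimal DMC of a one-channel, $n$-layer convolutional network with a black-box smooth activation, an image of side $\Theta(n)$ and a fixed kernel size. It is $\Theta(n^3\log n)$ for inference (Theorem 2) and $\Theta(n^3\log^2n/\log\log n)$ for the gradient (Theorem 3). In this model the cheap gradient principle fails, and Theorem 1 is tight.
- A separation between one cache and a hierarchy. For this network, every gradient program misses $\Omega(\log n/\log\log n)$ times more often than necessary at some cache size (Corollary 1).

The main result is the gradient lower bound. It does not assume that the program performs backpropagation. A program may mix forward and reverse differentiation, multiply Jacobians in any order, encode what it stores, and branch on data. It must be exact and deterministic, and its operations must be smooth.

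The proof shows that each time the scale of observation shrinks by a polylogarithmic factor, a cheap program is seen to make another pass over a constant fraction of the network. This gives $\Omega(\log n/\log\log n)$ passes. Each pass is then paid for at $\Omega(\log n)$ levels of the hierarchy.

## 2 Background

Logarithms are in base 2, and $[h]=\{0,\dots,h-1\}$.

**Definition 1 (DMD and DMC).** Consider a run that accesses $m$ distinct memory cells. The *distance* of an access is the number of distinct cells accessed since the previous access to the same cell, that cell included. A first access has distance $m$. The *data movement distance* (DMD) of an access is the square root of its distance. The DMC of a run is its total DMD, and the DMC of a program is the maximum over its runs.

First accesses thus cost $m^{3/2}$ in total, which is the cold miss cost in [7].

**Definition 2 (Programs).** Cells hold real numbers. Initially, designated cells hold the inputs and the others hold zero. A *program* is a finite tree of instructions of three kinds:

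- an *operation* $x\gets\varphi(y,z)$, where $\varphi$ is any smooth function of at most two arguments with an open domain;
- a *query* $x\gets\sigma(y)$ or $x\gets\sigma'(y)$ to the activation $\sigma$;
- a *test*, which branches on the sign of a cell.

Each instruction makes between one and three accesses. At the end, designated cells hold the outputs. A program is *correct* if it is defined and gives the exact outputs for every input and every smooth $\sigma:\mathbb R\to\mathbb R$. A *straight-line* program has no tests.

As in [7], only data accesses are charged, so program text and address calculations are free. There is one processor, and a cache block is one cell.

Let $Q(M)$ be the number of accesses in a run whose distance exceeds $M$. Each of them is a miss in an LRU cache of $M$ cells.

**Lemma 1 (Data size and distance).** For a run with DMC $D$:

1. An interval that accesses $f$ cells contains at least $f-M$ accesses of distance greater than $M$. Its total DMD is at least $\frac23f^{3/2}$.
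2. If $M$ ranges over positive numbers, any two of which differ by a factor of at least 2, then $\sum_M\sqrt M\,Q(M)\le4D$.
3. If the run splits into $P$ intervals that each access at most $M$ cells, an LRU cache of $M$ cells misses at most $PM$ times. In particular, $Q(M)\le PM$.

*Proof.* In any interval, the first access to the $j$th distinct cell has distance at least $j$. This gives (1). For (2), an access of distance $x$ contributes $\sum_{M<x}\sqrt M\le4\sqrt x$. For (3), a reuse within an interval is a hit. ∎

## 3 Data Movement Complexity Analyses

We begin with gradients of general programs and then analyze inference in a convolutional network. A lemma about matrix products then leads to the lower bound for the network's gradient.

### 3.1 Gradients of General Programs

***Algorithm setup.*** Let $\mathcal P$ be a straight-line program with one output and DMC $D\ge4$, made of operations and queries to $\sigma$. We use recursive checkpointing [13], with two choices. The program is divided by DMD, and a checkpoint holds only the cells that the next piece accesses.

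Fix an integer $K\ge3$. Put $H=\lceil\log_KD\rceil$ and $c_d=D/K^d$. The *position* of an instruction is the total DMD of the instructions before it. A *segment of level $d$* is a nonempty set consisting of all instructions with positions in one interval $[jc_d,(j+1)c_d)$.

The segments form a tree with at most $K$ children per node and at most $K^d$ nodes at level $d$. Positions differ by at least 1, so a segment of level $H$ is a single instruction. Let $f(v)$ be the number of cells that segment $v$ accesses.

Give each cell $x$ an adjoint cell $\bar x$. Set the adjoint of the output to 1 and call Reverse on the root.

```
Reverse(v), for v at level d:
  if d = H, and v is the instruction x ← φ(y,z):
      t ← x̄;  x̄ ← 0
      ȳ ← ȳ + t·∂₁φ(y,z);  z̄ ← z̄ + t·∂₂φ(y,z)
  else, with children v₁, …, v_q:
      for i = 1, …, q:
          copy the cells accessed by vᵢ to the front of buffer (d,i)
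          run vᵢ
      for i = q, …, 1:
          copy those cells back from buffer (d,i)
          Reverse(vᵢ)
```

A query is treated as a unary $\varphi$. All calls share the buffers and $O(1)$ scratch cells.

By induction, Reverse($v$) finds the original cells in their state just before $v$, and leaves them in that state. The adjoint updates are therefore applied in reverse order with the correct operands. By the chain rule, the adjoints of the inputs end up holding the gradient.

***Data size by call.*** Let $v$ have level $d<H$. Without its last instruction, $v$ has total DMD below $c_d$, and $c_d>1$. Lemma 1(1) gives
$$f(v)\le3+(3c_d/2)^{2/3}\le5c_d^{2/3}.$$
Let $G(v)$ be the number of cells accessed by Reverse($v$), including its recursive calls. Counting original, adjoint, scratch and buffer cells,
$$G(v)\le2f(v)+O(1)+K\sum_{j=d}^{H-1}\min\{f(v),\,5c_j^{2/3}\}.$$
Put $M_d=c_d^{2/3}/K^3$. The first five terms of the sum are each at most $f(v)$. The rest are bounded by a geometric series of total $O(M_d)$. This proves:

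**Lemma 2 (Gradient: Data size by call).** For $v$ at level $d<H$, we have $G(v)=O(K(f(v)+M_d))$. In particular, $G(v)=O(Kc_d^{2/3})$.

***Reuses.*** Charge each reuse in the new program to the innermost call that contains both it and the previous access to its cell. Charge all remaining accesses, including first accesses, to the root. A call at level $H$ is charged $O(1)$, for a total of $O(D)$.

Now fix a level $d<H$. A reuse with both ends in a single execution of "run $v_i$" has the same distance as in $\mathcal P$. Such reuses cost at most $D$ over the whole level.

Apart from the initial setting of the output's adjoint, every other access charged to $v$ is one of the following:

- an access made by a copy;
- the first access to a cell within a run of a child;
- the first access to a cell within a call on a child.

There are $O(KG(v))$ of these, each of distance at most $G(v)+1$. By Lemma 2, they cost
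$$O\big(K^{5/2}c_d^{1/3}(f(v)+M_d)\big).$$
Lemma 1(1), applied to $\mathcal P$, gives $\sum_vf(v)\le K^dM_d+Q(M_d)$ over the segments of level $d$. Also, $c_d^{1/3}K^dM_d=D/K^3$ and $c_d^{1/3}=K^{3/2}\sqrt{M_d}$. Hence:

**Lemma 3 (Gradient: DMC by level).** The calls at level $d<H$ are charged $O\big(D+K^4\sqrt{M_d}\,Q(M_d)\big)$ in total, where $Q$ refers to $\mathcal P$.

Successive values of $M_d$ differ by the factor $K^{2/3}>2$. By Lemma 1(2), the sum over all levels is $O(D(H+K^4))$. Taking $K=3+\lfloor(\log D)^{1/5}\rfloor$ proves the first theorem.

**Theorem 1 (Gradient Data Movement Complexity).** Suppose a straight-line program of smooth operations and queries to $\sigma$ computes a scalar function with DMC $D\ge4$. Then a straight-line program computes its full gradient with DMC
$$O\!\left(D\,\frac{\log D}{\log\log D}\right).$$

### 3.2 Convolutional Networks: Inference

***Network setup.*** Fix a kernel size $k\ge2$. Hidden constants may depend on $k$, and $n$ is taken to be sufficiently large. The inputs are an image $x_0$ of side $10kn$, and a kernel $W_t$ and bias $\beta_t$ for each layer $t=1,\dots,n$. The layers are unpadded convolutions:
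$$z_t(i,j)=\beta_t+\sum_{u,v\in[k]}W_t(u,v)\,x_{t-1}(i+u,j+v),\qquad x_t(i,j)=\sigma(z_t(i,j)).$$
Indices start at zero, and every layer has side at least $18n$. The loss is $\mathcal L=\sum_{i,j}x_n(i,j)$.

An *inference program* is a correct program that outputs $\mathcal L$. A *gradient program* is a correct program whose outputs include the $n$ bias derivatives $\partial\mathcal L/\partial\beta_t$. A triple $(t,i,j)$ is a *node*. It is a *pixel* if $t=0$ and is *hidden* otherwise.

***Recursive schedule.*** The upper bound uses space-time recursion, as in cache-oblivious stencil algorithms [12].

**Lemma 4 (Inference: Upper bound).** There is a straight-line inference program, with no queries to $\sigma'$, whose DMC is $O(n^3\log n)$. For each power of two $s=O(n)$, it splits into $O((n/s)^3)$ intervals that each access $O(s^2)$ cells.

*Proof.* Place the nodes at the points $(t,-i,-j)$ inside a cube whose side is a power of two of order $n$. Visit its eight subcubes recursively in lexicographic order. This respects the coordinatewise order, and hence all dependences.

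For each of the $k^2$ dependence directions, allocate one cell to each lattice line in that direction. A hidden node reads its operands from the cells of the $k^2$ lines through it. Every node writes its own value to those cells, and a node in the last layer also adds its value to an accumulator.

An aligned subcube of side $s$ is visited in one interval. It uses $O(s^2)$ lines and pixels, and $O(s)$ parameters. By Lemma 1(3), $Q(Cs^2)=O(n^3/s)$ for a constant $C$. So the accesses with distance in $(Cs^2,4Cs^2]$ cost $O(n^3)$ in total, as do those with distance at most $C$. All distances are $O(n^2)$, so there are $O(\log n)$ such ranges. ∎

***Lattice coordinates.*** For the lower bounds, set $W_t(0,0)=W_t(1,0)=W_t(0,1)=1$. Set all other weights and all biases to zero. Rename node $(t,i,j)$ as
$$p=(i,\;j,\;n-t-i-j)\in\mathbb Z^3.$$
Its *depth* $\delta(p)=n-t$ is the sum of its coordinates. A hidden node $p$ has the three *parents* $p+e_1,p+e_2,p+e_3$, and is their *child*. A *path* always steps from child to parent.

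Write $a_p$ for the value of a node. For a hidden node,
$$z_p=a_{p+e_1}+a_{p+e_2}+a_{p+e_3},\qquad a_p=\sigma(z_p),$$
and we call $b_p=\sigma'(z_p)$ its *slope*.

Let $R$ be the set of nodes whose first two coordinates lie in $[2n,3n)$ and whose depth lies in $[n/4,n/2)$. Then $|R|=\Theta(n^3)$. All lattice points within distance $o(n)$ of $R$ are hidden nodes of positive depth.

***Probes.*** The next lemma removes branching and turns the answers of the black box into independent variables. Prescribe constant slopes on any set of hidden nodes, and call the other slopes *free*.

**Lemma 5 (Reduction to probes).** For any correct program, there is a family of instances with the prescribed slopes, parametrized by a nonempty open set $\mathcal N$ of vectors $(a,b)$ of node values and free slopes, with the following properties. The program executes the same instructions on all these instances. Each query either acts as a fixed smooth operation or is a *probe* of a fixed hidden node $p$. A probe of $p$ has argument $z_p(a)$ and returns $a_p$ or $b_p$.

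*Proof.* Let $\mathcal F$ be the set of pairs $(x_0,\sigma)$ for which the $z_p$ are distinct and the prescribed slopes hold. It is nonempty: the $z_p$ are distinct linear forms in $a$, so we can choose $a$ to separate them and then interpolate $\sigma$.

Give $\mathcal F$ the topology of convergence of $x_0$ together with uniform convergence of $\sigma$ and $\sigma'$ on compact sets. Along a fixed branch, the contents of cells are continuous in the instance.

A continuous real function on a nonempty open set has constant sign, possibly zero, on a nonempty open subset. Apply this fact, in execution order, to each tested value and to the difference between each query argument and each $z_p$. We obtain a nonempty open set $\mathcal O\subseteq\mathcal F$ on which the branch is fixed. On $\mathcal O$, each query argument is either always equal to one $z_p$ or never equal to any. Call queries of the second kind *stray*.

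Pick $(x_0^*,\sigma_*)\in\mathcal O$, with values $a^*$ and slopes $b^*$. Choose smooth functions $\chi_p$ equal to 1 near $z_p(a^*)$, with disjoint compact supports that avoid the arguments of the stray queries. For $(a,b)$ near $(a^*,b^*)$, write $z_p=z_p(a)$ and define
$$\sigma_{a,b}(y)=\sigma_*(y)+\sum_p\chi_p(y)\Big[a_p-\sigma_*(z_p)+\big(b_p-\sigma_*'(z_p)\big)(y-z_p)\Big].$$
With this activation and the pixels given by $a$, the network has values $a$ and slopes $b$.

The instance depends continuously on $(a,b)$. On a small neighborhood $\mathcal N$, it therefore stays in $\mathcal O$, and the stray arguments stay outside the supports. Stray queries are then answered by the fixed functions $\sigma_*$ and $\sigma_*'$. ∎

From now on we analyze this fixed run.

***Borrowed nodes.*** An interval of the run *borrows* a node $q$ if it probes a child of $q$ at a time when it has not yet probed $q$. Induction along a path gives the following *path rule*:

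> If an interval probes $p$ and borrows no node on a path from $p$ to $q\ne p$, then it probes $q$ before its first probe of $p$.

**Lemma 6 (Probes per interval).** Let an interval access at most $m$ cells and probe the set $X$. Then:

1. It borrows at most $3m$ nodes.
2. $|X|\le(3m)^{3/2}$.
3. If $w\in\mathbb Z^3$ has a nonzero third coordinate, at most $9m^2$ pairs $(p,p')\in X^2$ satisfy $p'-p\in\mathbb Zw$.

*Proof.* For each borrowed node, mark the first probe of any of its children in the interval. Let the marked probes, in time order, be of $p_1,\dots,p_u$. Let $q_j$ be a borrowed node responsible for the $j$th mark. At most $3u$ nodes are borrowed.

Take differentials at a point of $\mathcal N$. Let $V$ be the span of the differentials of the contents of the accessed cells at the start of the interval. By the chain rule, $V$ contains a vector
$$v_j=dz_{p_j}+\big(\text{a combination of }da_q,\ db_q\text{ for nodes }q\text{ probed earlier in the interval}\big).\tag{1}$$
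The coefficient of $da_{q_j}$ in $v_j$ is 1. Its coefficient in $v_i$ is 0 for $i<j$, because $q_j$ is not a parent of $p_i$ and has not been probed by then. Thus the $v_j$ are independent, and $u\le m$.

If a line in direction $e_i$ meets $X$, the node following its last point in $X$ is borrowed. So at most $3m$ lines in each coordinate direction meet $X$. The Loomis–Whitney inequality [17] says that $|X|^2$ is at most the product of these three counts, which gives the second claim.

A pair in the third claim is determined by the $e_1$-line through $p$ and the $e_2$-line through $p'$. Indeed, the third coordinates determine the multiple of $w$, and the missing coordinates follow. ∎

***Phases.*** A *scale* is a power of two $s$ in $[n^{1/16},n^{1/4}]$. For each scale, cut the run greedily into maximal intervals that access at most $s^2$ cells. Every interval but the last accesses at least $s^2-2$ cells. By Lemma 1(1), there are at most $1+4Q(s^2/2)/s^2$ intervals.

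The *$s$-phases* are the intervals obtained by making the cuts of all scales $s'\ge s$. They access at most $s^2$ cells each, and the partitions are nested. Let $P_s$ be their number. Summing a geometric series and using Lemma 1(2),
$$T:=\sum_ss^3P_s=O\Big(n^{3/4}+\sum_ss\,Q(s^2/2)\Big)=O(n^{3/4}+D),\tag{2}$$
where $D$ is the DMC of the run.

Let $\nu_s(p)$ be the number of $s$-phases that probe $p$, and let $N_s=\sum_p\nu_s(p)$. Nesting gives $\nu_s\ge\nu_{s'}$ for $s\le s'$. Lemma 6 gives
$$N_s\le6s^3P_s,\qquad\text{and hence}\qquad\sum_sN_s\le6T.\tag{3}$$

An inference program probes every node $p$ of the last layer, since $da_p$ occurs in $d\mathcal L$. Now regard the whole run as one interval. The space $V$ in (1) is then spanned by differentials of pixels, so only pixels can be borrowed. Every node of $R$ is reached from the last layer by a path in direction $e_3$, and so it is probed, by the path rule.

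Thus $N_s\ge|R|$ at each of the $\Theta(\log n)$ scales. Together with (2), (3) and Lemma 4, this proves:

**Theorem 2 (Convolutional Network: Inference).** For the network above, the minimum DMC of an inference program in the model of Definition 2 is $\Theta(n^3\log n)$.

### 3.3 Matrix Products

A gradient program is not required to work from the last layer toward the first. We must prove that saving communication forces this order on it. The following problem isolates the reason.

***Problem setup.*** Let $\mathcal B$ be the space of block diagonal matrices with $g$ blocks of size $h\times h$. There are $r$ players. Player $i$ holds a matrix $B_i$ ranging over a nonempty open set of invertible matrices in $\mathcal B$. Fix $\mu_0\in\mathbb R^{gh}$ with no zero block, and put $\mu_i=B_i\mu_{i-1}$.

A *protocol* is a sequence of public messages with fixed speakers and lengths. Each message is a smooth function of the earlier messages and the speaker's matrix. At the end, $\mu_r$ must be a smooth function of the messages.

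**Lemma 7 (Matrix product: Order of speakers).** Suppose each player sends at most $c$ real numbers in total, and $r(c+gh)<gh^2$. Then the sequence of speakers contains $1,2,\dots,r$ as a subsequence.

*Proof.* Let $\Pi_\tau$ be the first $\tau$ messages. Take those spoken by player $i$, and differentiate each in $B_i$ with the earlier messages held fixed. Let $U_i(\tau)\subseteq\mathcal B$ be the common kernel of these derivatives.

This subspace has codimension at most $c$. It depends only on $B_i$ and $\Pi_\tau$, and it changes with $\tau$ only when player $i$ speaks. By induction on $\tau$ and the chain rule, it is also the kernel of the total derivative $D_{B_i}\Pi_\tau$.

Define
$$\kappa_i(\tau)=\dim\big(U_i(\tau)\mu_{i-1}\big)=\operatorname{rank}D_{B_i}(\Pi_\tau,\mu_i)-\operatorname{rank}D_{B_i}\Pi_\tau.$$
There are finitely many such ranks, and each is lower semicontinuous. We may therefore work at an input near which they are all constant. We claim that for all $\tau$ and all $i\ge2$,
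$$\kappa_{i-1}(\tau)-\kappa_i(\tau)\le\eta:=(c+gh)/h.\tag{4}$$

Fix $\tau$, omit it from the notation, and put
$$U'=\{u\in U_i:u\mu_{i-1}=0\},\qquad Z=(U_i\mu_{i-1})^\perp,\qquad V=U_{i-1}\mu_{i-2}.$$
Then $U'$ has codimension at most $c+gh$ in $\mathcal B$, while $\dim Z=gh-\kappa_i$ and $\dim V=\kappa_{i-1}$.

Take $v=u_0\mu_{i-2}\in V$, with $u_0\in U_{i-1}$. By the constant rank theorem, we can move $B_{i-1}$ along a smooth curve with initial velocity $u_0$, keeping $\Pi_\tau$ and the other matrices fixed. Along this curve $U_i$ is constant, and $\mu_{i-1}(\varepsilon)$ has initial velocity $v$.

The maps $u\mapsto u\mu_{i-1}(\varepsilon)$ on $U_i$ have constant rank. Hence every $u\in U'$ extends to a smooth curve $u(\varepsilon)\in U_i$ with $u(\varepsilon)\mu_{i-1}(\varepsilon)=0$. Differentiating at zero gives $uv\in U_i\mu_{i-1}$. We conclude that
$$z^{\mathsf T}uv=0\qquad\text{for all }z\in Z,\ u\in U',\ v\in V.$$
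Let $z\circ v\in\mathcal B$ have $j$th block $z_jv_j^{\mathsf T}$, where $z_j$ and $v_j$ are the $j$th blocks of the vectors. All these matrices are orthogonal to $U'$, so their span has dimension at most $c+gh$.

Choose echelon bases of $Z$ and $V$. Let $\alpha_j$ and $\alpha'_j$ count the respective basis vectors whose first nonzero entry lies in block $j$. Consider the products $z\circ v$ of basis vectors that begin in the same block. They are independent, as one sees by examining the earliest block in a proposed linear relation. Since $(h-\alpha_j)(h-\alpha'_j)\ge0$,
$$c+gh\ge\sum_j\alpha_j\alpha'_j\ge h\sum_j(\alpha_j+\alpha'_j-h)=h(\kappa_{i-1}-\kappa_i).$$
This proves (4).

Call player $i$ *ready* at time $\tau$ if $\kappa_i(\tau)<gh-i\eta$. Initially $\kappa_i=gh$, because $\mu_{i-1}$ has no zero block, so nobody is ready. At the end $\kappa_r=0$, and $r\eta<gh$, so player $r$ is ready.

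By (4), whenever player $i$ is ready, so is player $i-1$. A player can become ready only by speaking. The messages at which players $1,\dots,r$ first become ready therefore form the required subsequence. ∎

### 3.4 Convolutional Networks: Gradient

***Adjoints.*** Keep the weights and coordinates of Section 3.2, and let $\lambda_p=\partial\mathcal L/\partial z_p$. In the last layer, $\lambda_p=b_p$. At other hidden nodes, $\lambda_p$ is $b_p$ times the sum of $\lambda$ over the children of $p$.

Thus $\lambda_p$ is the sum, over paths from the last layer to $p$, of the product of the slopes on the path. The outputs of a gradient program include the *layer sums*
$$\partial\mathcal L/\partial\beta_t=\sum_{\delta(p)=n-t}\lambda_p.$$

***Ladders.*** We prescribe slopes that fill the network with matrix products. Let $\Lambda$ be the least power of two that is at least $\log n$, and let $h=\Lambda^{30}$. In an auxiliary copy of $\mathbb Z^3$, a *stage* is the following directed graph:

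- for each $y\in[h]$, an *input wire* from $(y-h,y,0)$ to $(h-1,y,0)$ in direction $e_1$;
- for each $x,y\in[h]$, a *crossbar edge* from $(x,y,0)$ to $(x,y,1)$;
- for each $x\in[h]$, an *output wire* from $(x,0,1)$ to $(x,h+x,1)$ in direction $e_2$, followed by an edge to $(x,h+x,2)$.

Output wire $x$ ends where input wire $x$ begins in the stage translated by $(h,h,2)$. Apart from these endpoints, a stage lies in the box $[-h,h)\times[0,2h)\times[0,2)$. Translate the stage by all integer combinations of $(2h,0,0)$, $(0,2h,0)$ and $(h,h,2)$. The boxes tile space, so the stages form disjoint chains, which we call *ladders*.

Embed the ladders in the network by sending vertex $v$ to $2v$ and edge $v\to v+e$ to $2v+e$. The slopes of hidden nodes are set as follows:

- images of crossbar edges have free slopes;
- images of all other edges and vertices have slope 1;
- all remaining nodes have slope 0.

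Two images are adjacent only if they represent an edge and one of its endpoints. Paths of nonzero slopes therefore follow the ladders. If a stage consists of hidden nodes of positive depth, it multiplies the $h$ adjoints entering its input wires by its $h\times h$ matrix of free slopes.

In network coordinates, a ladder has period $w=(2h,2h,4)$. The *origins* of the stages, meaning the images of their points $(0,0,0)$, form the lattice generated by $(4h,0,0)$, $(0,4h,0)$ and $w$. A stage with origin $o$ has its free nodes at $o+(2x,2y,1)$ for $x,y\in[h]$. All its nodes have depth at most $\delta(o)+6h$.

Apply Lemma 5 to a gradient program with these prescribed slopes, and define phases as before.

***Repeated probes.*** The central step shows that a finer partition of the run reveals a further pass over the network.

**Lemma 8 (Gradient: One more pass).** Suppose $T\le\Lambda^2n^3$. If $s\ge n^{1/8}$ and $S=\Lambda^{45}s$ are both scales, then
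$$N_s\ge N_S+|R|/4.$$

*Proof.* For $s'\in\{s,S\}$, let $Y_{s'}$ be the set of nodes borrowed by some $s'$-phase. The hypothesis, (3) and Lemma 6 give
$$P_{s'}\le\Lambda^2n^3/s'^3,\qquad N_{s'}\le6\Lambda^2n^3,\qquad|Y_{s'}|\le3\Lambda^2n^3/s'.$$

**Step 1: Random anchors.** Put
$$r=\Lambda^3,\qquad L=\Lambda^9s,\qquad\rho=s/\Lambda^{10}.$$
Choose $p\in R$ and $\ell\in\{L+1,\dots,2L\}$ independently and uniformly. For $i=1,\dots,r$, define the *anchor* $p_i=p+i\ell w$ and the cube $C_i=p_i-\{0,\dots,\rho\}^3$. The cubes are disjoint and lie within distance $O(\Lambda^{42}s)=o(n)$ of $R$.

Call $q\in C_i$ *exposed* if some $s$-phase probes $q$ but does not probe $p_i$. Also choose a path through $p_1,\dots,p_r$ whose shape depends only on $\ell$.

For fixed $\ell$, any fixed translate of $p$ equals a given node with probability at most $1/|R|$. We use this fact, with union bounds and Markov's inequality, to show that each of the following fails with probability $O(1/\Lambda)$.

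**(a)** *No $s$-phase probes two anchors.* For $i<j$, the pair $(p_i,p_j)$ determines $(p,\ell)$. By Lemma 6(3), the failure probability is at most $9r^2s^4P_s/(|R|L)=O(1/\Lambda)$.

**(b)** *$\sum_i\nu_s(p_i)\le\Lambda^6$.* The expectation is at most $rN_s/|R|=O(\Lambda^5)$.

**(c)** *At most $\rho^3/\Lambda^4$ nodes are exposed.* Join each $q\in C_i$ to $p_i$ by a path whose shape depends only on $p_i-q$. Its length is at most $3\rho$. If $q$ is exposed, the path meets $Y_s$, by the path rule. The expected number of exposed nodes is therefore $O(r\rho^4|Y_s|/|R|)=O(\rho^3/\Lambda^5)$.

**(d)** *The path through the anchors avoids $Y_S$.* Its length is $O(\Lambda^{42}s)$, and $|Y_S|/|R|=O(\Lambda^2/S)$.

**(e)** *$\nu_S(p_r)\le r/4$.* The expectation is $O(\Lambda^2)$.

All five hold with probability at least $1/2$. Fix such a choice for Steps 2–4.

**Step 2: Walls.** Consider the stage origins in
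$$p_1-(\rho,\rho,\rho)+[0,2h)\times[0,\rho/2)\times[0,\rho/2).$$
Their first coordinate has a single possible value. Their second coordinate ranges over one residue class modulo $4h$, and their third over one class modulo 8. Their number is therefore
$$g=\frac{\rho}{8h}\cdot\frac{\rho}{16}=\frac{\rho^2}{128h},$$
and they belong to distinct ladders.

Translate these $g$ stages by $((i-1)\ell+u)w$, where $0\le u<\rho/(4h)$. Their free nodes then lie in $C_i$. Call this set of $gh^2$ nodes a *wall*. Each cube contains $\rho/(4h)$ disjoint walls. By (c), we can choose in each $C_i$ a wall with at most $4h\rho^2/\Lambda^4$ exposed nodes. The chosen walls cross the same $g$ ladders in the order $1,\dots,r$.

Let $J_i$ be the block diagonal matrix of the slopes in wall $i$. Let $\mu_0\in\mathbb R^{gh}$ be the adjoints entering the stages of wall 1, and let $\mu_i$ be those leaving the stages of wall $i$. Then
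$$\mu_i=J_iA_i\mu_{i-1},$$
where $A_1=I$ and, for $i>1$, $A_i$ is the block diagonal product of the stages between walls $i-1$ and $i$.

**Step 3: The outputs determine $\mu_r$.** Let $\delta_0$ be $6h$ plus the greatest depth of a stage origin of wall $r$. Consider the layer sums at depths $\delta_0+20hj$, for $j=1,\dots,gh$. These layers exist, because $gh^2=o(n)$.

Our $g$ ladders contribute $\Phi\mu_r$ to these sums. Here $\Phi$ is a square matrix whose entries are polynomials in the free slopes after wall $r$. The other ladders contribute amounts independent of the walls.

The polynomial $\det\Phi$ is not zero. To see this, set all later crossbars to the identity. The coordinates of $\mu_r$ then travel along $gh$ disjoint strands. Each strand contributes a positive multiple of its value to every layer it reaches.

Now cut strand $j$ by setting one diagonal slope to zero, in a stage whose origin has depth in $[\delta_0+20hj,\ \delta_0+20hj+8h)$. Such a stage exists because successive origins differ in depth by $4h+4$. The strand still reaches depth $\delta_0+20hj$, but does not reach $\delta_0+20h(j+1)$. With these slopes, $\Phi$ is triangular with positive diagonal.

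The determinants of the $A_i$ and $J_i$ are also nonzero polynomials. So is every entry of $\mu_0$: a ladder followed back from near $R$ reaches the last layer inside the network, so the entry is positive when all free slopes are 1.

Choose a point of the open set $\mathcal N$ at which none of these polynomials vanishes. Fix $a$ and all slopes outside the walls at that point. Let the walls vary independently over small open boxes around it. Then $\mu_r$ is an affine function of the program's outputs, and the matrices $B_i=J_iA_i$ satisfy the setup of Section 3.3.

**Step 4: The run gives a protocol.** Player $i$ holds wall $i$. First the players speak in the order $r,r-1,\dots,1$, each announcing the slopes at the exposed nodes of their wall.

They then simulate the $s$-phases in order. The invariant is that all memory contents are smooth functions of the messages so far. It holds initially, since the inputs are fixed. There are two cases.

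- If a phase probes no anchor, every wall node it probes is exposed. All answers to its probes are constants or have been announced, so no message is needed.
- If a phase probes $p_i$, then by (a) it probes no other anchor. Every node it probes in another wall is exposed. Player $i$ simulates the phase and announces the final contents of its at most $s^2$ cells.

By Step 3, this protocol computes $\mu_r$. By (b), each player sends at most
$$c=4h\rho^2/\Lambda^4+\Lambda^6s^2=5h\rho^2/\Lambda^4$$
numbers. For large $n$,
$$r(c+gh)=\frac{5h\rho^2}{\Lambda}+\frac{\Lambda^3\rho^2}{128}<\frac{h\rho^2}{128}=gh^2.$$
Lemma 7 shows that the speakers contain $1,\dots,r$ as a subsequence. The opening announcements are in decreasing order, so they can supply only its first term. Hence there are $s$-phases
$$\tau_2<\tau_3<\dots<\tau_r\qquad\text{such that }\tau_i\text{ probes }p_i.$$

**Step 5: The two orders conflict.** By (d) and the path rule, any $S$-phase that probes $p_i$ has already probed $p_{i+1},\dots,p_r$. In particular, it probes $p_r$. By (e), the phases $\tau_2,\dots,\tau_r$ lie in at most $r/4$ distinct $S$-phases. So for at least $r/2$ indices $i$, the phases $\tau_i$ and $\tau_{i+1}$ lie in the same $S$-phase.

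For such an $i$, that $S$-phase probes $p_{i+1}$ before its first probe of $p_i$, and hence in an $s$-phase no later than $\tau_i$. It probes $p_{i+1}$ again in $\tau_{i+1}$. Therefore
$$\nu_s(p_{i+1})\ge\nu_S(p_{i+1})+1.$$
Since $\nu_s-\nu_S$ is nonnegative everywhere, averaging over the random choice gives
$$\frac{r\,(N_s-N_S)}{|R|}\ \ge\ \mathbb E\sum_{i=1}^r\big(\nu_s(p_i)-\nu_S(p_i)\big)\ \ge\ \frac12\cdot\frac r2.\qquad∎$$

***Total cost.*** Suppose $T\le\Lambda^2n^3$. Starting at the largest scale, we can apply Lemma 8 a total of $\Omega(\log n/\log\log n)$ times before passing $n^{1/8}$. By nesting,
$$N_s=\Omega(n^3\log n/\log\log n)$$
at each of the $\Theta(\log n)$ scales $s\le n^{1/8}$. Now (3) gives
$$T=\Omega\!\left(\frac{n^3\log^2n}{\log\log n}\right).\tag{5}$$
If $T>\Lambda^2n^3$, then (5) holds directly. In both cases, (2) transfers the bound to the DMC of the run. Theorem 1, applied to the program of Lemma 4, supplies the matching upper bound.

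**Theorem 3 (Convolutional Network: Gradient).** For the network of Section 3.2, the minimum DMC of a gradient program in the model of Definition 2 is
$$\Theta\!\left(\frac{n^3\log^2n}{\log\log n}\right).$$
The lower bound holds even when only the $n$ bias derivatives are required. The upper bound is attained by a straight-line program that computes the derivatives with respect to all biases, weights and pixels.

Inference has DMC $D=\Theta(n^3\log n)$, so this cost is $\Theta(D\log D/\log\log D)$. The factor in Theorem 1 cannot be improved in this model.

### 3.5 Discussion

#### 3.5.1 Single Caches and Hierarchies

The gap between Theorems 2 and 3 arises from using all levels of the hierarchy in one run. At a single known cache size, a gradient can match the miss bound of the inference program.

**Corollary 1 (No simultaneously optimal gradient program).** For the network and model of Theorem 3:

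1. For each $M$ between a sufficiently large constant and $n^2$, some gradient program has $O(n^3/\sqrt M)$ misses in an LRU cache of $M$ cells.
2. Every gradient program has a run with $\Omega\big(\frac{\log n}{\log\log n}\cdot n^3/\sqrt M\big)$ misses for some $M\in[\frac12n^{1/8},\frac12n^{1/2}]$.

*Proof.* For the first claim, use Lemma 4 to split the inference program into $O(n^3/M^{3/2})$ intervals of at most $M/4$ cells. Run them in order, first saving the cells of each interval in a buffer of its own.

Then process the intervals in reverse. For each instruction of an interval, from last to first, restore the buffer, rerun the interval up to just before that instruction, and apply the adjoint update. Restore the buffer once more at the end. Each forward or reverse treatment of an interval accesses at most $3M/4+O(1)\le M$ cells, so Lemma 1(3) applies.

For the second claim, (2) and (5) give $\sum_ss\,Q(s^2/2)=\Omega(n^3\log^2n/\log\log n)$. The sum has $O(\log n)$ terms. Take $M=s^2/2$ for the largest term. ∎

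The first program recomputes freely inside its cache. A miss count at that cache size ignores the extra work, whereas DMC charges for it at the lower levels.

#### 3.5.2 Limitations and an Open Question

The results are asymptotic. The large powers of $\Lambda$ make the lower bound numerically uninformative at practical sizes. The hard network has depth proportional to its image side. Approximate gradients, parallel machines and the cost of storing the program are outside the model.

The lower bounds require a program to work for every smooth activation, as a general differentiation tool does. They do not exclude a cheaper program that exploits identities of one particular activation. Whether the same gap holds for a standard activation such as GELU remains open.

## 4 Related Work

Ding and Smith [8] introduced data movement distance. Smith et al. [20] analyzed matrix multiplication with it, and Ding et al. [7] analyzed machine learning kernels. Those analyses concern specified algorithms. The earlier hierarchical memory model of Aggarwal et al. [2] charges an access by a function of its address, and obtains lower bounds by adding bounds for individual memory sizes. Theorem 2 follows that pattern. Lemma 8 goes further by relating different memory sizes within the same run.

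Baur and Strassen [4] proved the cheap gradient principle for arithmetic circuits. Griewank [13] showed that recursive checkpointing limits the growth of both time and space to a logarithmic factor, and Siskind and Pearlmutter [19] automated it for arbitrary programs. The recursion of Section 3.1 comes from this line of work. Our contribution there is the division by DMD and the bound in terms of the original program's DMC.

Aupy et al. [3] and Herrmann and Pallez [14] optimize checkpoint schedules for chains of steps on two or more storage levels. Their optimality is among checkpoint schedules, while Theorem 3 covers all programs in its model. For a single attention head, Bentley et al. [5] give cache-oblivious forward and backward passes with the same asymptotic I/O bound. Corollary 1 shows that this agreement does not extend to deep convolution with a black-box activation.

Frigo et al. [11] showed that several basic problems have algorithms that are asymptotically optimal across cache sizes. Bilardi and Peserico [6] constructed computations for which every schedule loses a polynomial factor on some hierarchy, so the existence of nonportable computations is already known. The loss in Corollary 1 is smaller, but it occurs for a standard task and is not tied to one computation graph.

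The lower bound uses several earlier ideas. Dividing a run into phases is due to Hong and Kung [15], and Irony et al. [16] combined phases with the Loomis–Whitney inequality. Extracting dependence constraints from black-box queries resembles the argument of Dwork, Naor and Wee [9], with dimension here taking the place of compression. Abelson [1] used ranks of derivatives to bound smooth communication. Lemma 7 is an analogue, for smooth matrix products, of the round lower bounds for pointer chasing [10, 18].

## 5 Summary

Differentiating a straight-line program of smooth operations need multiply its DMC $D$ by only $O(\log D/\log\log D)$. With a black-box activation, a one-channel convolutional network whose depth is proportional to its image side requires this factor, among all exact deterministic programs with smooth operations. Its optimal DMC is $\Theta(n^3\log n)$ for inference and $\Theta(n^3\log^2n/\log\log n)$ for the gradient. The extra cost can be hidden from a single cache of known size, but every gradient program pays it somewhere in the hierarchy.
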